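# The Cost of Retired Partners: Minimax Regret of Budgeted LLM Deployment under Paced Releases

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Li (2026) study a provider that serves $T$ queries under a cost budget while $N$ language models arrive. At most $M$ models are live, and the live set changes only $K$ times. They attribute the cost of the cap to newcomers waiting for a slot. We ask what the cap costs when releases are paced so that no newcomer need wait. If every model is affordable on its own, regret $\tilde O(\sqrt{NT})$ is attainable. In general, a newcomer may be useful only when mixed with a model that has been taken offline. We prove that, without throughput limits, the minimax regret is of order

$$\sqrt{NT}\;+\;N\Big(\frac{T}{MK}\Big)^{2/3}\;+\;\frac TK\min\Big\{1,\frac{\log^2(N/M)}{M^2}\Big\},$$

even with one release per stage. The first two terms are tight up to logarithms and the third up to a universal constant. With throughput limits, we obtain matching bounds when $N=\Theta(MK)$.

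## 1 Introduction

A router can use only the models that are live. Li and Li (2026) formalize this through two coupled decisions: choosing at most $M$ models at the start of each of $K$ stages, and routing queries among them under a budget. For their algorithm `StageRoute` they state a regret bound of $\tilde O(\sqrt{MKT}+NT/(MK))$. They call the second term the *model-discovery bottleneck*. It accounts for untested models competing for slots.

A provider with 32 slots and one release per maintenance window faces no such competition. **Does the cap still cost anything when every model can be deployed on arrival?**

Under a budget, it does. Take a per-query budget of $0.5$ and two models whose (cost, quality) pairs are $A=(0.5,0.6)$ and $B=(0.9,0.8)$. The optimal router uses only $A$, so $B$ seems safe to retire. Now $C=(0.1,0.55)$ is released. With $A$ and $C$ live, the best quality is still $0.6$. An equal mixture of $B$ and $C$ meets the budget and achieves $0.675$.

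The provider must therefore choose a newcomer's *partner* before observing the newcomer. This creates two difficulties. Only $M$ points of the cost–quality frontier can be kept live. Also, a currently useless model may need to be measured accurately now, because retesting all old models later takes about $N/M$ stages.

Our contributions are as follows.

- **Problem formulation.** We isolate the cost of the cap that remains once the discovery bottleneck is removed.
- **Algorithm.** `ReserveRoute` deploys every newcomer, a multiscale approximation of the frontier, and a watch list of uncertain old models.
- **Theoretical guarantees.** We prove matching upper and lower bounds. The lower bounds allow the policy to move budget freely between stages. The upper bounds meet the expected budget without slack.

**Table 1.** Bounds under paced releases, with logarithms suppressed.

| Result | Setting | Regret |
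|---|---|---|
| Li and Li (2026) | stated upper bound | $\sqrt{MKT}+N\frac{T}{MK}$ |
| Proposition 1 | every model affordable, no throughput limits | $\sqrt{NT}$ |
| Theorems 1, 3 (tight) | no throughput limits | $\sqrt{NT}+N(\frac{T}{MK})^{2/3}+\frac{T}{KM^2}$ |
| Theorems 2, 3 (tight) | limits $\alpha_m\ge 1/r$, $N=\Theta(MK)$ | $N^{1/3}T^{2/3}+\frac{r^2T}{KM^2}$ |

Appendix A discusses related work.

## 2 System Model

We use the model of Li and Li with two conventions. The per-query budget is $b=1/2$. The router may also decline a query, which makes their Slater assumption quantitative. Declining is action $0$. It has reward and cost zero, throughput limit $\alpha_0=1$, and needs no slot.

**Pool and deployment schedule.** There are $K$ stages of $L=T/K$ queries. The pools $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_K$ are fixed in advance, with $|S_K|\le N$. At the start of stage $k$, the policy learns of the newcomers $X_k=S_k\setminus S_{k-1}$ and deploys $D_k\subseteq S_k$ with $|D_k|\le M$. Retired models may be redeployed, and all observations may be stored.

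**Performance and cost.** Calls to model $m$ return i.i.d. reward–cost pairs in $[0,1]^2$ with unknown means $(\mu_m,c_m)$.

**Constraints.** Query $t$ of stage $k$ goes to $m_t\sim p_t\in\Delta(D_k)$. Here $\Delta(S)$ is the set of distributions on $S\cup\{0\}$ satisfying the known throughput limits $p(m)\le\alpha_m$. A policy is *admissible* if $\mathbb E\sum_t c_{m_t}\le bT$ on every instance.

**Assumption 1 (Paced releases).** For integers $1\le r\le a\le M/2$, every stage has $|X_k|\le a$ and every model has $\alpha_m\ge1/r$. Also $M\ge32r$, $L\ge M$, and $64M\le N\le aK$. These parameters are known.

The case $r=1$ has no throughput limits. The case $a=1$ has at most one release per stage.

**Regret.** Define

$$V(S)=\max\Big\{\sum_m p(m)\mu_m:\ p\in\Delta(S),\ \sum_m p(m)c_m\le b\Big\}.$$

A vertex of this program has at most two coordinates strictly between their bounds, and hence support at most $r+1$. The support constraint in Li and Li's benchmark is therefore inactive. With $V_k=V(S_k)$, the regret is $L\sum_kV_k-\mathbb E\sum_t\mu_{m_t}$. Let $\mathcal R^*$ be its minimax value over admissible policies and instances satisfying Assumption 1.

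**Models as lines.** For a budget price $\lambda$, put

$$f_m(\lambda)=\mu_m+\lambda(b-c_m),\qquad G_S(\lambda)=\max_{p\in\Delta(S)}\sum_m p(m)f_m(\lambda).$$

Since $G_S(\lambda)\ge f_0(\lambda)=\lambda/2$ and $V(S)\le1$, LP duality gives

$$V(S)=\min_{\lambda\in[0,2]}G_S(\lambda).\tag{1}$$

In particular, changing every mean by at most $\rho$ within $[0,1]$ changes $V(S)$ by at most $3\rho$.

## 3 `ReserveRoute`: Deployment with Standby Partners

We describe the algorithm for $r=1$. Appendix C.5 treats throughput limits. Set

$$\gamma=\ln(2NT),\quad J=\lceil\log_2T\rceil,\quad n_0=\lfloor(L/M)^{2/3}\rfloor,\quad z=\Big\lfloor\frac{M}{32(J+1)^2}\Big\rfloor.$$

All linear programs are solved at a vertex.

**Estimates.** Each newcomer is *audited* with $n_0$ calls. The resulting empirical means are its *audit estimates*, which are never revised.

Separately, we keep intervals $[\mu_m^L,\mu_m^U]$ and $[c_m^L,c_m^U]$, initially $[0,1]$. When the sample count of $m$ reaches $2^j$, the model enters *level* $j$. Each interval is then intersected with the empirical mean $\pm\sqrt{\gamma/2^j}$. If the intersection is empty, we keep only the nearest endpoint of the old interval. Define

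$$w_m=6\sqrt{\gamma/2^j},\qquad U_m(\lambda)=\mu_m^U+\lambda(b-c_m^L),\qquad P_m(\lambda)=\mu_m^L+\lambda(b-c_m^U),$$

with $w_0=0$ and $U_0=P_0=f_0$. Over time, $U_m$ and $w_m$ only decrease and $P_m$ only increases. On $[0,2]$ we have $U_m-P_m\le w_m$.

**Model deployment phase.** At the start of stage $k$, let

$$F_k=\max_{m\in S_{k-1}\cup\{0\}}P_m,\qquad v_k=\min_{[0,2]}F_k.$$

For an old model $m\in S_{k-1}$ and a scale $\theta\in\{1,1/2,\dots,2^{-J}\}$, let

$$I_{m,k}(\theta)=\{\lambda\in[0,2]:U_m(\lambda)\ge\max(F_k(\lambda),\,v_k+\theta)\}.$$

This set is an interval by convexity, and it shrinks with $k$. Call $m$ *$\theta$-alive* while it is nonempty. The deployment $D_k$ is the union of four sets.

1. **Newcomers:** all of $X_k$.
2. **Reserve:** the set $\mathrm{Res}_{M/N}(S_{k-1})$ of Appendix C.1, computed from audit estimates. It approximates $G_{S_{k-1}}$ at many scales around its minimum and has at most $M/4+2$ members.
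3. **Incumbents:** the supports of two optimal mixtures over $S_{k-1}$, one for the pessimistic means $(\mu^L,c^U)$ and one for `RouteOPT` below.
4. **Watch list:** for every scale $\theta$ and level $j$, consider the $\theta$-alive old models of level $j$. Among those whose $U_m$ has nonnegative slope, take the $z$ whose intervals begin furthest left. Among the others, take the $z$ whose intervals end furthest right. If a group has fewer than $z$ members, take all of them.

The total size is at most $M/2+(M/4+2)+4+M/16\le M$.

**Request routing phase.** After the audits, each query is routed by

$$\texttt{RouteOPT:}\qquad\max_{p\in\Delta(D_k)}\Big\{\sum_m p(m)(\mu_m^U+w_m):\ \sum_m p(m)c_m^L\le b\Big\}.$$

> **Algorithm 1: `ReserveRoute`.** In each stage $k$:
> 1. Deploy $D_k$.
> 2. Send $n_0$ queries to each newcomer.
> 3. For each remaining query, sample from the solution of `RouteOPT` and update the statistics.
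>
> To repay overspending, decline the last $\min\{T,\lceil2\Gamma\rceil\}$ queries of the horizon, where $\Gamma=Nn_0+17\sqrt{\gamma NT}+1$.

## 4 Theoretical Results

Assumption 1 holds throughout, and all implied constants are universal. Write

$$\Phi_r(x)=\min\{1,(r\ln x/M)^2\}.$$

### 4.1 Upper Bound

**Theorem 1.** *For $r=1$, `ReserveRoute` is admissible and has regret*

$$O\Big(\sqrt{NT\log T}+N(L/M)^{2/3}\log^{7/2}T+L\,\Phi_1(N/M)\Big).$$

**Theorem 2.** *For every $r$,*

$$\mathcal R^*=O\Big((MK)^{1/3}T^{2/3}\log T+L\,\Phi_r(\min\{K,N\})\Big).$$

The last two terms of Theorem 1 are caused by the budget.

**Proposition 1.** *If $r=1$ and every $c_m\le b$, then `ReserveRoute` with $n_0=1$ has regret $\tilde O(\sqrt{NT})$.*

**Why existing analyses do not apply.** Optimism controls regret against the deployed set. It does not ensure that this set contains the right partner, because the relevant price $\lambda$ is learned only after deployment.

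**Proof ideas.** With known means, the reserve loses only an $O(\Phi)$ fraction of each improvement of the benchmark, plus a small additive error. These improvements sum to at most one.

Audit estimates add an error of $\tilde O(n_0^{-1/2})$ per query. The watch list ensures that this error is paid in only $\tilde O(N/M)$ stages: whenever a needed partner is absent, $z$ watched models gain a level or are permanently ruled out at some scale. Balancing the audit cost $Nn_0$ against $(N/M)Ln_0^{-1/2}$ gives the middle term. The proofs are in Appendix C.

### 4.2 Lower Bound

**Theorem 3.** *For every $r$ and $a$ allowed by Assumption 1,*

$$\mathcal R^*=\Omega\Big(\sqrt{NT}+N(L/M)^{2/3}+L\,\Phi_r(N/M)\Big).$$

*The last term holds even when all rewards and costs are deterministic.*

**Proof ideas.** A policy could overspend on a newcomer now and repay once its partner is live. We neutralize this by making the price a martingale.

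For the middle term, many similar models arrive while they are costly to test. A price jump then makes their small differences matter.

For the last term, the price makes heavy-tailed jumps on about $\log(N/M)$ scales, and every scale contributes equally to the expected loss. The policy can devote only about $M/\log(N/M)$ slots to each scale. The frontier must be rebuilt after each jump while rewards remain bounded, which we ensure through the $3/2$-variation of the price path. The proofs are in Appendix D.

**Discussion.** Theorems 1 and 3 give the rate in the abstract. Each term can dominate. For $a=1$ and $N=K$, the transitions occur at $L\approx M^4$ and $L\approx N^3M^4$, up to logarithms.

For general $r$, Theorems 2 and 3 match when $N=\Theta(MK)$. They also show that, for every $N\ge M^2$, all limit points of $\mathcal R^*/L$ as $L\to\infty$ are $\Theta(\Phi_r(N))$.

**Practical guidance.** For $r=1$, regret of order $\sqrt{NT}$ is attainable precisely when, up to logarithms,

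$$K\gtrsim \frac{N^{3/4}T^{1/4}}{M}+\frac{\sqrt{T/N}}{M^2}.$$

The bound stated for `StageRoute` depends on slots and stages only through the product $MK$. Under paced releases they are not interchangeable. For long stages and $M\gg\log N$, doubling $K$ halves the regret, while doubling $M$ roughly quarters it.

## 5 Conclusion

Under a budget, a concurrency cap remains costly even when every model is tested on arrival. The provider must measure models that are not yet useful and keep some of them live, and we have determined the order of both costs. Three questions remain open: the logarithmic factors in the two statistical terms, the middle term under throughput limits when $N\ll MK$, and the case of several budgets.

## A Related Work

### A.1 LLM Routing

The closest work is Li and Li (2026), from which we take the model and benchmark. Their $\Omega(T^{2/3})$ construction makes both the budget and the cap inactive. It has order $T^{1/3}$ batches of fresh arms, so its order is that of our first term, $\sqrt{NT}$. Taberner-Miller (2026) studies budget pacing and shows experimentally how the budget affects a newcomer's share of traffic. We know of no earlier bounds for the loss caused by an undeployed partner.

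### A.2 Multi-armed Bandits

Mixtures of arms are central to bandits with knapsacks (Badanidiyuru et al., 2013). Our routing program is the optimistic LP of Agrawal and Devanur (2014), also used by `StageRoute`, with an enlarged bonus.

Ghalme et al. (2020) and Zheng et al. (2026) study arriving arms without a cap or budget. The latter obtain $\tilde O(\sqrt{NT})$ regret under conditions on the gaps. Tong et al. (2026) bound the loss from waiting for an optimal action to enter a candidate set.

In single-pass streaming bandits with small memory, regret is of order $N^{1/3}T^{2/3}$ (Wang, 2023). He et al. (2024) determine the multipass trade-off. Our middle term involves a related balance between testing and commitment, although here nothing is forgotten and the price jump creates the difficulty.

### A.3 Tools

Quadratic convergence of tangent approximations is classical (Rote, 1992), as are geometric grids for relative error (Magnanti and Stratila, 2012). Lemma 1 combines them. Lemma 4 is weak duality with a martingale multiplier, in the spirit of Brown et al. (2010). Our changes of measure follow Auer et al. (2002).

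## B Summary of Notation

| Symbol | Meaning |
|---|---|
| $T,K,L$ | queries, stages, stage length |
| $N,M,a,r$ | models, cap, releases per stage, throughput parameter |
| $S_k,X_k,D_k$ | pool, newcomers, deployed set |
| $f_m,U_m,P_m$ | true, optimistic and pessimistic lines |
| $G_S,V(S)$ | dual function and its minimum |
| $F_k,v_k$ | pessimistic envelope of old models and its minimum |

## C Technical Analysis

### C.1 The Reserve

In this subsection the means are arbitrary known numbers in $[0,1]$. We later apply it to audit estimates.

Fix a pool $S$, a minimizer $\lambda^*$ in (1), and $\eta\in(0,1/2]$. Let $q=\lfloor M/(160r\log_2(1/\eta))\rfloor$. Put $\varepsilon=3/q^2$ if $q\ge2$ and $\varepsilon=1$ otherwise, so that $\varepsilon=O(\Phi_r(1/\eta))$. The reserve $\mathrm{Res}_\eta(S)$ consists of:

- **(R1)** the support of an optimal vertex for $V(S)$;
- **(R2)** if $q\ge2$, the at most $M/8$ models chosen in the next proof;
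- **(R3)** if $r=1$, one model for each of the first $\lfloor M/16\rfloor$ linear pieces of $G_S$ on each side of $\lambda^*$, or for all pieces on a side that has fewer.

A piece belonging to action $0$ needs no model.

**Lemma 1 (One release).** *Let $C=\mathrm{Res}_\eta(S)$. For every set $X$ of new models,*

$$V(S\cup X)-V(C\cup X)\le\varepsilon\big(V(S\cup X)-V(S)+\eta\big).$$

*Proof.* If $q\le1$, the claim follows from (R1). Suppose $q\ge2$. The function $g=G_S-V(S)$ is convex and piecewise linear on $[0,2]$. Its values lie in $[0,2]$ and its slopes in $[-1/2,1/2]$.

*Step 1: choosing tangents.* On $[\lambda^*,2]$, both $g$ and $g'$ are nonnegative and nondecreasing. Cut this interval wherever $g+\eta$ or $g'+\eta$ crosses a value $2^i\eta$ with $i\ge1$. This gives at most $5\log_2(1/\eta)$ intervals.

Consider one of them, of length $w$. Let $h$ and $s$ be the infima of $g+\eta$ and $g'+\eta$ on its interior. There $g$ rises by at most $h$ and $g'$ by at most $s$. Hence $w(s-\eta)\le h$. Also $w\eta\le2h$, so $ws\le3h$.

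Cut this interval into at most $2q$ parts, each with length at most $w/q$ and interior slope variation at most $s/q$. For each part, choose a linear piece of $G_S$ meeting its interior. Throughout that part, the chosen line is within $ws/q^2\le\varepsilon(g+\eta)$ of $G_S$. Treat $[0,\lambda^*]$ symmetrically.

At any price, $G_S$ is attained by filling capacities in decreasing order of $f_m$, which uses at most $r$ models. Doing this at an interior point of a linear piece gives a mixture whose line is that piece. Let (R2) be the union of these supports over the chosen pieces. Its size is at most $20rq\log_2(1/\eta)\le M/8$, and

$$G_S-G_C\le\varepsilon(G_S-V(S)+\eta)\quad\text{on }[0,2].$$

*Step 2: adding newcomers.* The same greedy rule gives

$$G_S(\lambda)=-1+\int_{-1}^{2}\min\Big\{1,\sum_{m\in S\cup\{0\}:\,f_m(\lambda)>y}\alpha_m\Big\}\,dy.$$

Concavity of $\min\{1,\cdot\}$ implies $G_{S\cup X}-G_{C\cup X}\le G_S-G_C$. Using also $G_S\le G_{S\cup X}$, we obtain

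$$G_{C\cup X}\ge(1-\varepsilon)G_{S\cup X}+\varepsilon(V(S)-\eta).$$

Minimizing over $[0,2]$ proves the claim. ∎

**Lemma 2 (All releases).** *Let $\ell_k=V(S_k)-V(\mathrm{Res}_\eta(S_{k-1})\cup X_k)$.*

*(a) If $\eta=1/\min\{K,N\}$, then $\sum_k\ell_k\le2\varepsilon$.*

*(b) If $r=1$ and $\eta=M/N$, then $\sum_k\ell_k\le65\varepsilon$.*

*Proof.* If $B$ stages have $\ell_k>0$, then Lemma 1 and telescoping give $\sum_k\ell_k\le\varepsilon(1+\eta B)$. By (R1), each such stage has a release. Thus $B\le\min\{K,N\}$, proving (a).

For (b), suppose $\ell_k>0$. Write $S=S_{k-1}$ and $C=\mathrm{Res}_\eta(S)$, and let $\hat\lambda$ minimize $G_{C\cup X_k}$ on $[0,2]$. Since $G$ is now a maximum of individual lines,

$$G_S(\hat\lambda)\ge V(S_k)>G_{C\cup X_k}(\hat\lambda).$$

So $\hat\lambda$ lies beyond $\lfloor M/16\rfloor$ pieces from (R3), say to their right.

Let $f$ be the line of one of these pieces. Its slope is nonnegative, so $f\le f(\hat\lambda)<V(S_k)$ on $[0,\hat\lambda]$. The convex function $G_S-f$ vanishes somewhere left of $\hat\lambda$ and is positive at $\hat\lambda$, so it is positive on $[\hat\lambda,2]$. Hence $f<G_{S_k}$ on all of $[0,2]$, and $f$ is never a piece again.

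There are at most $N+1$ lines. Therefore $B\le(N+1)/\lfloor M/16\rfloor\le64N/M$. ∎

### C.2 Concentration and Routing Regret

Let $r=1$. Until Appendix C.4, we ignore the final declined queries.

Let $\mathcal E$ be the event that, for every model and every $n\le T$, both averages of its first $n$ samples are within $\sqrt{\gamma/n}$ of their means. Hoeffding's inequality gives $\Pr(\mathcal E^c)\le4NTe^{-2\gamma}\le1/T$. On $\mathcal E$, we have $P_m\le f_m\le U_m$ for all $\lambda\ge0$.

For a routing round $t$, let $W(t)$ be the value of `RouteOPT` and let $\delta_t=\sum_m p_t(m)w_m$. A model with $n$ samples has $w_m\le6\sqrt{2\gamma/n}$. By Cauchy–Schwarz,

$$\mathbb E\sum_t\delta_t=\mathbb E\sum_t w_{m_t}\le17\sqrt{\gamma NT}.\tag{2}$$

Within a stage, $W(t)$ is nonincreasing. Let $W_k$ be its last value in stage $k$, and let $\bar\delta_k$ be the smallest $\delta_t$ in that stage. Audits take at most $L/2$ rounds, so

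$$L\bar\delta_k\le2\sum_{t\text{ in stage }k}\delta_t.\tag{3}$$

On $\mathcal E$, every routing round of stage $k$ satisfies

$$\sum_m p_t(m)\mu_m\ge W_k-2\delta_t,\qquad\sum_m p_t(m)c_m\le b+\delta_t.\tag{4}$$

On $\mathcal E$ we also have

$$v_k\le V(D_k)\le W_k\le v_{k+1}+2\bar\delta_k.\tag{5}$$

The first inequality holds because the pessimistic optimum, whose value is $v_k$ by (1), is deployed. The second is optimism. For the third, take a round with $\delta_t=\bar\delta_k$. Using the lines of that round, every $\lambda\in[0,2]$ satisfies

$$F_{k+1}(\lambda)\ge\sum_m p_t(m)P_m(\lambda)\ge\sum_m p_t(m)(U_m(\lambda)+w_m)-2\delta_t\ge W(t)-2\delta_t.$$

The last step uses $\sum_m p_t(m)c^L_m\le b$.

### C.3 Analysis of Deployment Regret

Call stage $k$ *bad* if $V_k-W_k>4\bar\delta_k+1/T$.

**Lemma 3 (Few bad stages).** *On $\mathcal E$, there are $O(NJ^3/M)$ bad stages.*

*Proof.* First suppose $z=0$, so that $M=O(J^2)$. In a stage with no release and no level change, the deployed optimistic incumbent solves `RouteOPT` over the whole pool. Then $W_k\ge V_k$. So there are at most $N(J+1)=O(NJ^3/M)$ bad stages.

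Now suppose $z\ge1$ and stage $k$ is bad. Let $\theta$ be the smallest scale that is at least $2\bar\delta_k$. Then $\theta\le\max\{4\bar\delta_k,1/T\}$. With (5), this gives

$$V_k>W_k+\theta\ge v_k+\theta,\qquad W_k\le v_{k+1}+\theta.\tag{6}$$

Let $\hat\lambda\ge0$ be an optimal dual price in the last routing round. In that round,

$$U_m(\hat\lambda)+w_m\le W_k\quad\text{for all }m\in D_k\cup\{0\}.\tag{7}$$

Taking $m=0$ shows $\hat\lambda\le2$.

*The missing partner.* Let $m^*$ maximize $f_m(\hat\lambda)$ over $S_k\cup\{0\}$. By (1), $f_{m^*}(\hat\lambda)\ge V_k>W_k$. By (7), $m^*$ is therefore an undeployed old model. Moreover,

$$U_{m^*}(\hat\lambda)\ge f_{m^*}(\hat\lambda)\ge\max\{F_k(\hat\lambda),v_k+\theta\},$$

so $\hat\lambda\in I_{m^*,k}(\theta)$.

Suppose $U_{m^*}$ has nonnegative slope; the other case is symmetric. Since $m^*$ was left off the watch list, the list contains $z$ other $\theta$-alive models of the same level and slope class whose intervals begin at or before $\hat\lambda$.

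*Progress on the watch list.* Let $m$ be one of these models, and suppose its level does not change during the stage. Then $U_m$ is unchanged and $w_m=w_{m^*}$. By (7),

$$U_m(\hat\lambda)\le W_k-w_m<U_{m^*}(\hat\lambda)-w_{m^*}\le P_{m^*}(\hat\lambda)\le F_k(\hat\lambda).$$

So the interval $I_{m,k}(\theta)$ misses $\hat\lambda$ and lies entirely to its left. On this interval, (6) gives

$$U_m\le U_m(\hat\lambda)<W_k\le v_{k+1}+\theta.$$

Since $I_{m,k+1}(\theta)\subseteq I_{m,k}(\theta)$, it follows that $I_{m,k+1}(\theta)=\emptyset$.

Thus in every bad stage, $z$ models each gain a level or permanently cease to be alive at some scale. This happens at most $2(J+1)$ times per model. The number of bad stages is at most $2N(J+1)/z=O(NJ^3/M)$. ∎

### C.4 Total Regret Bound

*Proof of Theorem 1.* Audits cost at most $Nn_0$, and $\mathcal E^c$ contributes at most $1$. On $\mathcal E$, (4) bounds the remaining regret by

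$$2\sum_t\delta_t+L\sum_k(V_k-W_k)_+.$$

By (3), the stages that are not bad contribute at most $8\sum_t\delta_t+1$ to the second term.

Let $\hat\ell_k$ be the loss in Lemma 2 computed from audit estimates. On $\mathcal E$, these estimates have error at most $\rho=\sqrt{\gamma/n_0}$. By (5) and the remark after (1),

$$V_k-W_k\le V_k-V(D_k)\le\hat\ell_k+6\rho.$$

By Lemmas 2(b) and 3, the bad stages contribute $O(L\Phi_1(N/M)+L\rho NJ^3/M)$. Together with (2) and the choice of $n_0$, this gives the stated bound.

It remains to check the budget. By (2) and (4), the expected cost of the first $T'$ rounds is at most $bT'+\Gamma$ for every $T'$. Since $b=1/2$, declining the last $\min\{T,\lceil2\Gamma\rceil\}$ queries makes the policy admissible. This adds at most $\lceil2\Gamma\rceil$ to the regret. ∎

*Proof of Proposition 1.* On $\mathcal E$, every $c_m^L\le b$, so `RouteOPT` returns point masses. In each stage, some action receives at least $L/(2M+2)$ routing rounds. Hence every $\bar\delta_k$ is at most some $\delta^*=O(\sqrt{\gamma M/L})$.

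Let the best model of $S_k$ arrive in stage $k'\le k$. Then $W_{k'}\ge V_k$. If $k'<k$, (5) gives $W_k\ge v_k\ge v_{k'+1}\ge V_k-2\delta^*$. The bad stages therefore cost $\tilde O((N/M)\sqrt{ML})$, which is $\tilde O(\sqrt{NT})$ because $N\le MK$. The other terms are bounded as in Theorem 1. ∎

### C.5 Throughput Limits

*Proof of Theorem 2.* Set $n_0=\lceil4\gamma(L/M)^{2/3}\rceil$ and $\eta=1/\min\{K,N\}$. If $2Mn_0>L$, the claimed bound is $\Omega(T)$ and declining every query suffices.

Otherwise, deploy $X_k\cup\mathrm{Res}_\eta(S_{k-1})$, which has at most $M$ members. For the first $2Mn_0$ rounds of the stage, choose each newcomer with probability $1/M\le\alpha_m$, and decline with the remaining probability. A model's audit estimates are the averages of its first $n_0$ samples, or zero if it receives fewer. For the rest of the stage, use the optimal mixture over $D_k$ for the audit estimates.

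By Chernoff's bound, a given newcomer receives fewer than $n_0$ samples with probability at most $e^{-n_0/4}\le e^{-\gamma}$. So with probability at least $1-2/T$, all audit errors are at most $\rho=(M/L)^{1/3}$. Each routing round then loses at most $\hat\ell_k+4\rho$ and overspends by at most $\rho$.

Put $\Gamma'=2KMn_0+T\rho+2=O((MK)^{1/3}T^{2/3}\log T)$. The regret is $O(\Gamma')+L\,\mathbb E\sum_k\hat\ell_k$, and Lemma 2(a) bounds the last sum. The expected overspend on any prefix is at most $\Gamma'$. Declining the last $\min\{T,\lceil2\Gamma'\rceil\}$ queries makes the policy admissible. ∎

## D Lower Bound for Paced Releases

Fix an admissible policy. We prove the three terms of Theorem 3 separately, which suffices because their maximum is at least a third of their sum. Models are labeled by order of arrival. In D.2 and D.3, all $\alpha_m=1$, costs are deterministic, and rewards are Bernoulli.

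### D.1 Martingale Prices

**Lemma 4.** *Draw an instance together with prices $\lambda_1,\dots,\lambda_K\in[0,1]$ at random before play. Suppose that $\lambda_K-\lambda_k$ has mean zero conditional on the means of $S_k$ and the interaction through stage $k$. Then the average regret is at least*

$$\mathbb E\sum_k\ \sum_{t\text{ in stage }k}\big(V_k-f_{m_t}(\lambda_k)\big).$$

*Proof.* The average regret minus this expression equals

$$\mathbb E\sum_k\sum_{t\text{ in stage }k}\lambda_k(b-c_{m_t})=\mathbb E\Big[\lambda_K\sum_t(b-c_{m_t})\Big].$$

Conditional on the draw, $\lambda_K\ge0$ is fixed, and admissibility makes the expected sum nonnegative. ∎

We call $V_k-f_{m_t}(\lambda_k)$ the *charge* of round $t$. A line $f$ with slope $\sigma$ specifies a model with $\mu=f(0)$ and $c=b-\sigma$.

### D.2 The Term $\sqrt{NT}$

This is the standard argument. Release $n=\lfloor N/2\rfloor$ models of cost $b$ in the first $\lceil K/2\rceil$ stages. In instance $0$, all have mean reward $1/2$. In instance $i$, model $i$ is better by $\delta=\sqrt{n/T}/16$.

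Let $A_i$ count the calls to model $i$. Each such call contributes divergence at most $5\delta^2$. By Pinsker's and Jensen's inequalities,

$$\frac1n\sum_i\mathbb E_iA_i\le\frac Tn+T\sqrt{\frac{5\delta^2T}{2n}}\le\frac T8.$$

At least $T/3$ rounds follow the last release. So some instance has regret at least $\delta(T/3-T/8)=\Omega(\sqrt{NT})$.

### D.3 The Term $N(L/M)^{2/3}$

**Step 1: Construction.** Let

$$n=2\lfloor N/4\rfloor,\qquad H=\lfloor n/(16M)\rfloor\ge1,\qquad\delta=(M/L)^{1/3}/32.$$

For $\sigma=\pm1$, put $x_\sigma=1/2+\sigma/4$. Draw a uniform sign $s$ and make the following releases.

1. In stage 1, release the constant line $1/2$.
2. Over the next $\lceil n/a\rceil$ stages, release $n$ *candidates*. For each side $\sigma$, half of them have the line $1/2+\sigma(\lambda-x_\sigma)/4$.
3. In the next stage, release the line $1/2-s(\lambda-x_s)/4$. This stage and the following $H-1$ form the *window*.
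4. In the stage after the window, release the constant line $1/2+\delta$.

This uses $n+3\le N$ models and at most $3+K/2+K/64\le K$ stages. Call the resulting law $\mathbb P_0$. Under $\mathbb P_i$, the mean reward of candidate $i$ is raised by $\delta$. All candidate means lie in $[5/16,19/32]$, so one sample of $i$ contributes divergence at most $5\delta^2$.

Set the price to $1/2$ before the window and to $x_s$ from its start. Lemma 4 applies under each law.

**Step 2: The cost of early testing.** Let $A_i$ count the calls to candidate $i$ before the window, and let $A=\sum_iA_i$. Under $\mathbb P_0$, all charges are nonnegative, and each of these calls has charge at least $1/16$. If $\mathbb E_0A>n/(640\delta^2)$, the regret is $\Omega(N(L/M)^{2/3})$ and we are done. Assume otherwise.

**Step 3: The cost of late testing.** Let $E_i$ be the event that $i$ is deployed during the window. Stop the interaction at that deployment, or at the end of the window if there is none. The stopped laws have divergence at most $5\delta^2\mathbb E_0A_i$. At most $HM$ candidates are deployed in the window, so

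$$\frac1n\sum_i\mathbb P_i(E_i)\le\frac{HM}{n}+\sqrt{\frac{5\delta^2\mathbb E_0A}{2n}}\le\frac18.$$

Under $\mathbb P_i$, charges outside the window are nonnegative. So are those inside it when $i$ is not on side $s$.

With probability $1/2$, candidate $i$ is on side $s$. Its equal mixture with the line from item 3 then has cost $b$ and reward $1/2+\delta/2$. At price $x_s$, the line of $i$ equals $1/2+\delta$ and all other available lines are at most $1/2$. Each charge in the window is therefore at least $\delta/2-\delta\mathbf 1\{m_t=i\}$.

Averaged over $i$, the regret is at least $\delta HL(1/4-1/8)=\Omega(N(L/M)^{2/3})$.

### D.4 The Term $L\,\Phi_r(N/M)$

Write $\varphi(t)=|t|^{3/2}$. We use two elementary inequalities:

$$\varphi(u+v)\le\sqrt2\,(\varphi(u)+\varphi(v)),\qquad\sigma|t|\le\varphi(t)+4\sigma^3/27\quad(\sigma\ge0).\tag{8}$$

We also use the following result of Bretagnolle (1972), extended to martingales by Pisier and Xu (1988). There is a universal $C_*$ such that, if $x_n-x_0$ are the partial sums of independent mean-zero variables $\xi_1,\dots,\xi_R$, then

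$$\mathbb E\max_{0=i_0<i_1<\dots<i_l\le R}\ \sum_j\varphi(x_{i_j}-x_{i_{j-1}})\le C_*\sum_n\mathbb E\varphi(\xi_n).\tag{9}$$

**Step 1: The price path.** Set

$$R=\Big\lfloor\frac N{9M}\Big\rfloor,\qquad Q=\min\{\lfloor M/r\rfloor,\,1+\lfloor\log_4R\rfloor\},\qquad q=\Big\lceil\frac{2M}{rQ}\Big\rceil.$$

Then $2M/r\le qQ\le3M/r$. Let $\beta=\min\{2^{-15},1/(720C_*)\}$.

For $1\le j\le Q$, put $o_j=2^{-j-8}$. The *offsets of scale $j$* are $\pm o_j(1+i/q)$ for $0\le i<q$. Let $\mathcal O$ be the set of all $2qQ$ offsets. For $u$ of scale $j$, define

$$\pi_u=\frac{\beta}{RQq\,\varphi(o_j)},\qquad g_u=\frac{\varphi(o_j)}{256q^2}.$$

The product $\pi_ug_u$ does not depend on $u$. Since $2^{3Q/2}\le2^{3/2}R^{3/4}$, we have $\sum_u\pi_u\le2^{15}\beta\le1$.

Let $\xi_1,\dots,\xi_R$ be i.i.d., equal to $u$ with probability $\pi_u$ and to zero otherwise. They are symmetric, and $\mathbb E\varphi(\xi_n)\le6\beta/R$. Starting from $x_0=y_0=1/2$, define

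$$x_n=x_{n-1}+\xi_n,\qquad y_n=\max_{i<n}\{y_i+6\varphi(x_n-x_i)\}.$$

The sequence $y_n$ is nondecreasing. Unrolling its definition and applying (9) gives $\mathbb E[y_R-1/2]\le36C_*\beta$. By Markov's inequality,

$$\Pr(y_R\le0.6)\ge1/2.\tag{10}$$

**Step 2: A rising frontier.** Define the convex functions

$$\Psi_n(\lambda)=\max_{i\le n}\{y_i+\varphi(\lambda-x_i)\},$$

which increase with $n$.

**Lemma 5.**

*(a) $y_n+\varphi(t)\le\Psi_n(x_n+t)\le y_n+\sqrt2\,\varphi(t)$ for all $t$.*

*(b) For $t\ne0$, every supporting line at $x_n+t$ has absolute slope at most $3|t|^{1/2}$.*

*(c) For $o>0$, the function $\Psi_n$ is strongly convex on $[x_n-2o,x_n+2o]$ with modulus $\frac38o^{-1/2}$.*

*Proof.* By (8) and the definition of $y_n$, the $i$th term of the maximum at $x_n+t$ is at most

$$y_n-(6-\sqrt2)\varphi(x_n-x_i)+\sqrt2\,\varphi(t).$$

The $n$th term equals $y_n+\varphi(t)$. This proves (a).

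For (b), take $t>0$; the other sign is symmetric. The slope is nonnegative because $x_n$ is a minimizer. By (a), it is at most $(\Psi_n(x_n+2t)-\Psi_n(x_n+t))/t\le3\sqrt t$.

For (c), the displayed bound shows that term $i$ can be maximal at $x_n+t$ only if $|x_n-x_i|\le|t|$. On the stated interval we may therefore keep only terms with $|x_n-x_i|\le2o$. Each has the claimed modulus, since $\varphi''(u)=\frac34|u|^{-1/2}$ and $|u|\le4o$. Their maximum has it too. ∎

**Step 3: The instance.** To *release a line*, release $r$ copies of its model, each with $\alpha_m=1/r$ and deterministic reward and cost.

Stage 1 releases the constant line $y_0$. Then run epochs $n=0,\dots,R-1$, stopping all releases before the first epoch with $y_n>0.6$. Epoch $n$ has three parts.

1. Over $\lceil6M/a\rceil$ stages, release a supporting line of $\Psi_n$ at $x_n+u$ for each $u\in\mathcal O$. These are at most $6M$ models.
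2. The next stage is the *jump stage*. If $\xi_{n+1}=u\ne0$, release the line through $(x_{n+1},\Psi_n(x_{n+1})-2g_u)$ whose slope is the negative of that of the supporting line chosen there. If $\xi_{n+1}=0$, release the constant line $y_n$ again.
3. In the following stage, release the constant line $y_{n+1}$.

This uses at most $r+R(6M+2r)\le N$ models and $1+R(6M/a+3)\le N/a\le K$ stages.

The price starts at $x_0$ and changes from $x_n$ to $x_{n+1}$ at the start of the jump stage. Whether epoch $n$ is run depends only on $\xi_1,\dots,\xi_n$, so Lemma 4 applies.

*The means are valid.* In an epoch that is run, $6\varphi(x_n-x_i)\le0.1$ for all $i\le n$. Hence $|x_n+u-x_i|\le0.07$ for every offset $u$, and $y_{n+1}\le0.72$. Each nonconstant released line has absolute slope at most $3/16$ and passes through $[0.43,0.57]\times[0.49,0.61]$. Its reward and cost therefore lie in $[0,1]$. At every price used, $f_0<0.3$.

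*Every line released before the jump of epoch $n$ lies below $\Psi_n$.* By induction, it suffices to check that the jump line lies below $\Psi_{n+1}$. By Lemma 5 and (8), its value at $x_{n+1}+t$ is at most

$$y_n+\sqrt2\,\varphi(u)+3|u|^{1/2}|t|\le y_n+(\sqrt2+4)\varphi(u)+\varphi(t)\le y_{n+1}+\varphi(t).$$

Outside jump stages, if the price is $x_n$, then the constant line $y_n$ is available and every line is at most $\Psi_n(x_n)=y_n$ at that price. Charges in these stages are nonnegative. The same holds in a jump stage with $\xi_{n+1}=0$.

**Step 4: One model serves one offset.** In epoch $n$, call an old model *close to $u$* if

$$f_m(x_n+u)>\Psi_n(x_n+u)-2g_u.$$

No model is close to two offsets. Indeed, take distinct $u,u'$ with $|u|\ge|u'|$ and $u$ of scale $j$. Then $|u-u'|\ge o_j/(2q)$ and $g_{u'}\le g_u$. The function $\Psi_n-f_m$ is nonnegative. By Lemma 5(c), the average of its values at $x_n+u$ and $x_n+u'$ is at least

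$$\frac18\cdot\frac38o_j^{-1/2}\Big(\frac{o_j}{2q}\Big)^2=3g_u.$$

Closeness to both offsets would make this average less than $2g_u$.

**Step 5: Regret along the horizon.** Condition on the past and on the deployment in a jump stage. Both are independent of $\xi_{n+1}$. Let $d(u)$ count the deployed old models close to $u$. By Step 4, $\sum_ud(u)\le M$.

Suppose $\xi_{n+1}=u\neq0$, and write $\psi=\Psi_n(x_n+u)$. The uniform mixture of the $2r$ copies of the jump line and the corresponding supporting line has cost $b$. Hence $V_k\ge\psi-g_u$.

At the new price, each close model has value at most $\psi$ and routing probability at most $1/r$. Every other action has value at most $\psi-2g_u$. So the expected charge per round is at least $g_u(1-2d(u)/r)$. Averaging over the jump gives at least

$$\sum_u\pi_ug_u\Big(1-\frac{2d(u)}r\Big)\ge\frac{\beta}{256RQq^3}\Big(2qQ-\frac{2M}r\Big)\ge\frac{\beta}{256Rq^2}.$$

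By (10), each of the $R$ epochs is run with probability at least $1/2$. Lemma 4 and $q\le3M/(rQ)$ now give average regret at least

$$\frac{\beta L}{512q^2}\ge\frac{\beta L}{4608}\Big(\frac{rQ}{M}\Big)^2=\Omega\big(L\,\Phi_r(N/M)\big).$$

This completes the proof of Theorem 3. ∎
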